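# CONVERGENCE SETS OF THE SOR-LIKE METHOD FOR NON-HOMOGENEOUS MULTI-LINEAR EQUATIONS WITH $\mathcal M$-TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Kahan's theorem, SOR for a linear system can converge only for $0<\omega<2$. Yet optimal parameters larger than $2$ have been reported for the SOR-like method for non-homogeneous $\mathcal M$-tensor equations. We ask which sets occur as the set of all $\omega>0$ for which the linearization of this method converges, at a positive solution where the linearized Jacobi-like method converges. For every order $m\ge3$, with the dimension unrestricted, these sets are exactly the bounded finite unions of open intervals that contain $(0,1]$. Each occurs for an equation with only one positive solution. In contrast, for homogeneous equations, and more generally under a positivity condition at the solution, the set lies in two intervals of total length less than $8(m-1)$. The second interval can be arbitrarily far from the origin, and the length bound is sharp up to a factor of four.

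**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, SOR-like method, Kahan's theorem, positive realization*

**Mathematics Subject Classification:** *15A69, 15B48, 65F10, 65H10*

## 1 Introduction

Multi-linear equations with $\mathcal M$-tensors arise in discretized differential equations, and splitting methods are a standard way to solve them. For a real tensor $\mathcal A\in\mathbb R^{[m,n]}$ of order $m$ and dimension $n$, write
$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m}\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
A tensor $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ is an $\mathcal M$-tensor if $s\ge\rho(\mathcal B)$, and a nonsingular one if $s>\rho(\mathcal B)$. Here $\rho$ denotes the spectral radius.

**Proposition 1.1** ([6]). *A tensor with non-positive off-diagonal entries is a nonsingular $\mathcal M$-tensor if and only if $\mathcal A\mathbf x^{m-1}>\mathbf 0$ for some $\mathbf x>\mathbf 0$.*

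In 2016, Ding and Wei [7] extended the classical splitting methods to the homogeneous equation $\mathcal A\mathbf x^{m-1}=\mathbf b$. Further methods of SOR type were studied by Li, Xie and Xu [11] in 2017. In 2022, Deng, Ding and Guo [5] considered
$$\mathcal A_m\mathbf x^{m-1}+\cdots+\mathcal A_3\mathbf x^2+\mathcal A_2\mathbf x=\mathbf b,\qquad \mathbf b>\mathbf 0,\tag{1.1}$$
where each $\mathcal A_k\in\mathbb R^{[k,n]}$ is an $\mathcal M$-tensor and $\mathcal A_m$ is nonsingular.

Write $\mathcal A_k=\mathcal D_k-\mathcal L_k-\mathcal T_k$, where $\mathcal D_k$ is the diagonal part and $-\mathcal L_k$ collects the entries with $i_2,\dots,i_k<i_1$. Then $\mathcal L_k,\mathcal T_k\ge0$. The SOR-like method of [5] is
$$\sum_{k=2}^m(\mathcal D_k-\omega\mathcal L_k)\mathbf x_{l+1}^{k-1}=\sum_{k=2}^m\big((1-\omega)\mathcal D_k+\omega\mathcal T_k\big)\mathbf x_l^{k-1}+\omega\mathbf b.\tag{1.2}$$
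Local convergence to a positive solution $\mathbf x_*$ is obtained there for $\omega\in(0,1]$, provided that $\sum_k(k-1)\mathcal A_k\mathbf x_*^{k-1}>\mathbf b$. The experiments, however, give optimal parameters such as $2.15$ for random tensors and $2.03$ for a nonlinear Poisson equation. For matrices, Kahan's theorem [10] excludes convergence at these values. So we ask:

*What can the set of all convergent parameters of (1.2) be?*

For matrix iterations, Herceg and Cvetković [9] showed that the convergence intervals of the AOR method need not have their usual form. Gemignani and Poloni [8] noted that Kahan's condition does not apply to staircase splittings. We know of no earlier description of the possible sets for (1.2).

We find two different behaviours of the linearized iteration for $m\ge3$. Suppose first that
$$\sum_{k=2}^m(k-1)\mathcal A_k\mathbf x_*^{k-1}>\mathbf 0.\tag{1.3}$$
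This holds for homogeneous equations and under the hypothesis of [5]. Then the convergent parameters can be arbitrarily large, but their total length is less than $8(m-1)$ (Theorem 3.2 and Example 3.3). Without (1.3), every bounded finite union of open intervals containing $(0,1]$ occurs in some dimension (Theorem 5.2). For instance, some third-order equation with a unique positive solution has the convergence set
$$(0,1.01)\cup(3,7)\cup(7,10)\cup(100,10^6).$$

Section 2 defines the convergence set, and Section 3 treats the case (1.3). Section 4 constructs iterations that fail only on a very small part of a long interval. Section 5 combines them into tensor equations, and Section 6 concludes.

## 2 Linearization of the SOR-like Method

Fix a positive solution $\mathbf x_*$ of (1.1). Let $D$, $DL$ and $DT$ be the Jacobian matrices at $\mathbf x_*$ of $\sum_k\mathcal D_k\mathbf x^{k-1}$, $\sum_k\mathcal L_k\mathbf x^{k-1}$ and $\sum_k\mathcal T_k\mathbf x^{k-1}$. The matrix $D$ is diagonal with positive diagonal, $L,T\ge0$, and $L$ is strictly lower triangular. Unlike in the linear case, $T$ need not be triangular.

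Put $J=I-L-T$. Near $\mathbf x_*$, (1.2) defines a smooth iteration with Jacobian matrix
$$G_\omega=(I-\omega L)^{-1}\big((1-\omega)I+\omega T\big)=I-\omega(I-\omega L)^{-1}J.\tag{2.1}$$
Since $\det(I-\omega L)=1$,
$$\det(\lambda I-G_\omega)=\omega^n\det\big((\eta+1)I-T-\lambda L\big),\qquad \eta=\frac{\lambda-1}{\omega}.\tag{2.2}$$
The Jacobi-like method of [5] has Jacobian matrix $L+T$.

**Definition 2.1.** The *convergence set* at $\mathbf x_*$ is
$$E=E(L,T)=\{\omega>0:\rho(G_\omega)<1\}.$$
The solution is *stable* if $\rho(L+T)<1$. More generally, a *pair* $(L,T)$ consists of nonnegative matrices with $L$ strictly lower triangular and $\rho(L+T)<1$. Its convergence set is defined by the same formulas.

For $\omega\in E$, the iteration (1.2) converges to $\mathbf x_*$ locally and at least linearly. If $\rho(G_\omega)>1$, then $\mathbf x_*$ is an unstable fixed point of (1.2).

**Note 2.2.** We attach $E$ to a solution because the uniqueness assertion of [5, Theorem 2.6] needs further assumptions: the system $x_1^3-6x_1^2x_2+11x_1=6$, $x_2^3=1$ has three positive solutions. We prove uniqueness directly wherever we claim it.

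**Lemma 2.3.**

(i) *The convergence set of a pair is a bounded finite union of open intervals and contains $(0,1]$.*

(ii) *If $E$ and $E'$ are convergence sets of pairs, then so are $E\cap E'$ and $rE$ for every $r\ge1$.*

(iii) *For every $\Omega>1$, the interval $(0,\Omega)$ is the convergence set of a pair.*

*Proof.* (i) The set is open and semialgebraic. For $\omega\in E$ we have $\omega^n\det J=\det(I-G_\omega)<2^n$, and $\det J>0$, so $E$ is bounded. For $\omega\le1$, the matrix $G_\omega$ comes from a regular splitting of the nonsingular M-matrix $J$, so $\rho(G_\omega)<1$ (see [12]).

(ii) Direct sums give intersections. The pair $(L/r,\,(1-1/r)I+T/r)$ has iteration matrix $G_{\omega/r}$.

(iii) For $0<\mu<1$, the pair $L=0$, $T=\begin{pmatrix}0&\mu\\ \mu&0\end{pmatrix}$ has $E=(0,2/(1+\mu))$. Now use (ii). □

## 3 Generalization of Kahan's Theorem

Kahan's proof uses the determinant of $G_\omega$ at one parameter. We use its trace at two.

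**Lemma 3.1.** *For a pair of size $n$, put $\sigma=\frac1n\operatorname{tr}J>0$. If $\omega_1<\omega_2$ both belong to $E$, then*
$$\omega_1\Big(1-\frac{\omega_1}{\omega_2}\Big)<\frac2\sigma .$$

*Proof.* Expand $(I-\omega L)^{-1}$ in (2.1) and use $\operatorname{tr}L^j=0$ for $j\ge1$. This gives
$$\frac1n\operatorname{tr}(I-G_\omega)=\omega\big(\sigma-\psi(\omega)\big),\qquad \psi(\omega)=\frac1n\sum_{j\ge1}\omega^j\operatorname{tr}(L^jT).\tag{3.1}$$
For $\omega\in E$ the left side lies in $(0,2)$. In particular $\psi(\omega_2)<\sigma$. The coefficients of $\psi$ are nonnegative, so
$$\psi(\omega_1)\le\frac{\omega_1}{\omega_2}\psi(\omega_2)<\frac{\omega_1}{\omega_2}\sigma.$$
Substituting this into $\omega_1(\sigma-\psi(\omega_1))<2$ proves the claim. □

**Theorem 3.2.** *Let $m\ge3$, and let $\mathbf x_*$ be a positive solution of (1.1) satisfying (1.3). Then $\mathbf x_*$ is stable. With $\Omega=\sup E$,*
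$$E\subset\big(0,\,4(m-1)\big)\cup\big(\Omega-4(m-1),\,\Omega\big),$$
*and the total length of $E$ is less than $8(m-1)$.*

*Proof.* By Euler's identity, (1.3) says that $J\mathbf x_*>\mathbf 0$. Hence $\rho(L+T)<1$.

An off-diagonal entry in row $i$ contributes a monomial $\mathbf x^\beta$ of degree at most $m-1$ that contains a variable other than $x_i$. Thus $\beta_i\le(m-2)\sum_{j\ne i}\beta_j$. Summing over these monomials at $\mathbf x=\mathbf x_*$ gives
$$(1-J_{ii})x_i=T_{ii}x_i\le(m-2)\sum_{j\ne i}(L+T)_{ij}x_j<(m-2)J_{ii}x_i .$$
So $J_{ii}>1/(m-1)$ for every $i$, and $\sigma>1/(m-1)$.

Letting $\omega_2\to\Omega$ in Lemma 3.1, we get $\omega(\Omega-\omega)\le2\Omega/\sigma$ for $\omega\in E$. The larger factor on the left is at least $\Omega/2$. Therefore $\min\{\omega,\Omega-\omega\}\le4/\sigma<4(m-1)$. □

**Example 3.3.** Let $d=m-1\ge2$, $R\ge2d$, $\ell=2/(R-d+1)$ and $0<\mu<1$. Consider the homogeneous equation
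$$x_1^d-\mu x_1^{d-1}x_2=1-\mu,\qquad x_2^d-\mu\ell x_1^d-\mu(1-\ell)x_1x_2^{d-1}=1-\mu .$$
It has the solution $\mathbf 1=(1,1)^\top$, and its tensor is a nonsingular $\mathcal M$-tensor by Proposition 1.1. As $\mu\uparrow1$, the determinant of $I-G_\omega$ tends to $0$ through positive values. By (3.1), its trace tends to
$$\frac{\omega\,(2+(d-1)\ell-\ell\omega)}d=\frac{2\omega(R-\omega)}{d(R-d+1)}.$$
Hence every compact subset of
$$\{\omega\in(0,R):\ \omega(R-\omega)<d(R-d+1)\}\tag{3.2}$$
lies in $E$ for $\mu$ near $1$. Every point outside the closure of (3.2) eventually lies outside $E$.

The set (3.2) contains $(0,d]\cup[R-d,R)$, with $R$ arbitrarily large, so both intervals in Theorem 3.2 are needed. For $R=2d+2\sqrt d$, it is all of $(0,R)$ except the midpoint. Thus the bound $8d$ cannot be lowered below $2d+2\sqrt d$.

## 4 Construction of Narrow Gaps

We now construct pairs that converge on a long interval $(0,\Omega]$, except at one point or on a very narrow set. By Lemma 3.1, this requires $\sigma$ to be small. We therefore begin with two lemmas that move unwanted eigenvalues towards the origin by adding many indices, while essentially preserving a transfer function $\mathbf c^\top(\eta I-X)^{-1}\mathbf u$.

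The first uses the elementary factors of Weierstrass. The second uses Brauer's rank-one modification [3] and is in the spirit of positive realization theory (see [4]). Its spectral part is a finite-dimensional relative of the recent negative solution of the Huijsmans–de Pagter problem [1], which provides an infinite stochastic matrix other than $I$ with spectrum $\{1\}$. We also need control of the transfer function, so we give a direct proof.

Below, $\|\cdot\|$ is the sum of the absolute values of all entries, $\mathbf 1$ is the all-ones vector, and vectors are padded with zeros when a matrix is enlarged.

**Lemma 4.1.** *Let $X$ be a real square matrix, $\theta\in\mathbb R$ and $r,\varepsilon>0$. Let $\Sigma$ be a set of eigenvalues of $X$ that is closed under conjugation and lies in the disc $|\eta+\theta|<r$. There is a real matrix*
$$X'=\begin{pmatrix}X&B_1&\cdots&B_M\\ rI&-\theta I&&\\ &\ddots&\ddots&\\ &&rI&-\theta I\end{pmatrix},\qquad \sum_j\|B_j\|<\varepsilon,$$
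*with the following properties.*

(i) *Every eigenvalue of $X'$ is an eigenvalue of $X$ outside $\Sigma$, or is within $\varepsilon$ of $-\theta$.*

(ii) *If $\mathbf c^\top(\eta I-X)^{-1}\mathbf u$ has no pole in $\Sigma$, then it equals $\mathbf c^\top(\eta I-X')^{-1}\mathbf u$.*

*Proof.* Let $P$ be the real spectral projection of $X$ for $\Sigma$, and put $A=(X+\theta I)P$. Since $\rho(A)<r$, we can choose $K\ge1$ with $\sum_{k>K}r^{1-k}\|A^k\|<\varepsilon$. We have
$$\exp\Big(-\sum_{k=1}^K\frac{z^k}k\Big)=1-z+\sum_{k>K}f_kz^k .$$
Here $|f_k|\le1$, because the series is majorized by $\exp(\sum_{k\ge1}z^k/k)=1/(1-z)$. This entire function has no zeros. So for some $M\ge K$, its Taylor polynomial $f$ of order $M+1$ has no zeros in $|z|\le r/\varepsilon$.

Put $B_j=0$ for $j<K$, and $B_j=-f_{j+1}r^{-j}A^{j+1}$ for $K\le j\le M$. With $y=1/(\eta+\theta)$, the Schur complement of $\eta I-X'$ onto the leading block is
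$$\eta I-X-\sum_j(ry)^jB_j=(\eta I-X)(I-P)+y^{-1}f(yA)P.$$
If $|\eta+\theta|\ge\varepsilon$, then $\rho(yA)<r/\varepsilon$, so $f(yA)$ is invertible. This proves (i).

The leading block of $(\eta I-X')^{-1}$ is the inverse of this Schur complement. For large $|\eta|$, it differs from $(\eta I-X)^{-1}$ by a polynomial in $X$ times $P$. Under the hypothesis of (ii), integrating $\eta^k\mathbf c^\top(\eta I-X)^{-1}\mathbf u$ around $\Sigma$ gives $\mathbf c^\top X^kP\mathbf u=0$ for all $k\ge0$. This proves (ii). □

**Lemma 4.2.** *Let $0<\kappa<1$, $\kappa_0=2\kappa/3$, $\varepsilon>0$ and $\mathbf c\ge\mathbf 0$. Suppose that $X_0+I\ge0$ and $X_0\mathbf 1<-\frac56\kappa\mathbf 1$. Let $\Lambda\subset\mathbb C$ be closed under conjugation. There are a larger matrix $X$, a vector $\hat{\mathbf c}\ge\mathbf 0$ and a real vector $\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|<\varepsilon$ such that:*

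(i) *$X+I>0$, $X\mathbf 1=-\kappa_0\mathbf 1$, and the leading block of $X$ minus $X_0$ has entries in $[0,\varepsilon)$;*

(ii) *every eigenvalue of $X$ lies in $\Lambda\cup\{-\kappa_0\}$ or within $\varepsilon$ of $-\kappa$;*

(iii) *whenever all poles of $\mathbf c^\top(\eta I-X_0)^{-1}\mathbf u$ lie in $\Lambda$,*
$$\hat{\mathbf c}^\top(\eta I-X)^{-1}\mathbf u=\mathbf c^\top(\eta I-X_0)^{-1}\mathbf u+\frac{\boldsymbol\gamma^\top\mathbf u}{\eta+\kappa_0}.$$

*Proof.* Choose $1=\theta_1>\cdots>\theta_k=\kappa$ with steps smaller than $\kappa/6$. Put $r_i=\theta_i-\frac56\kappa\ge\kappa/6$, and let $\delta>0$ be small.

Starting from $X_0$, apply Lemma 4.1 successively with $(\theta_i,r_i)$ and tolerance $\delta/k$. Each time, let $\Sigma$ consist of all eigenvalues outside $\Lambda$. The first application is allowed because $\rho(X_0+I)<r_1$. The later ones are allowed because $\theta_i-\theta_{i+1}+\delta<r_{i+1}$.

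We obtain a matrix $Y$ with leading block $X_0$. Its eigenvalues lie in $\Lambda$ or within $\delta$ of $-\kappa$, and $\mathbf c^\top(\eta I-Y)^{-1}\mathbf u=\mathbf c^\top(\eta I-X_0)^{-1}\mathbf u$ for every $\mathbf u$ as in (iii). Collecting all the blocks $B_j$ in a matrix $R$, we have
$$Y=Y_0+R,\qquad Y_0+I\ge0,\qquad Y_0\mathbf 1\le-\tfrac56\kappa\mathbf 1,\qquad\|R\|<\delta .$$

Choose $\mathbf d$ with $d_j>\max_i|R_{ij}|$ and $\|\mathbf d\|<\delta$. Define
$$W=Y+\mathbf 1\mathbf d^\top,\qquad \mathbf t=-\kappa_0\mathbf 1-W\mathbf 1,\qquad X=\begin{pmatrix}W&\mathbf t\\ \mathbf d^\top&-\kappa_0-\mathbf d^\top\mathbf 1\end{pmatrix}.$$
Then $W+I>0$ and $\mathbf t\ge(\kappa/6-2\delta)\mathbf 1$, so (i) holds for small $\delta$.

The matrix $\Pi=(I,\,-\mathbf 1)$ satisfies $\Pi X=Y\Pi$, and its kernel is spanned by $\mathbf 1$. So the eigenvalues of $X$ are those of $Y$ together with $-\kappa_0$. This gives (ii).

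Let $(\mathbf z^\top,1)$ be the positive left Perron vector of $X+I$. The last column of its eigenvalue equation reads $\mathbf z^\top\mathbf t=\mathbf d^\top\mathbf 1$. Hence $\|\mathbf z\|\le\delta/(\kappa/6-2\delta)$. Put
$$\hat{\mathbf c}^\top=\mathbf c^\top\Pi+\|\mathbf c\|\,(\mathbf z^\top,1)=(\mathbf c^\top+\|\mathbf c\|\mathbf z^\top,\,0)\ge0 .$$
Since $\Pi(\eta I-X)^{-1}=(\eta I-Y)^{-1}\Pi$, (iii) holds with $\boldsymbol\gamma$ equal to the leading part of $\|\mathbf c\|\mathbf z$. Its norm is less than $\varepsilon$ for small $\delta$. □

For the rest of this section, fix $1<\alpha<\Omega$ and $0<\kappa<\min\{1/\Omega,\,1-1/\alpha\}$. Put
$$\Delta=\{\eta:|1+\Omega\eta|<1\},\qquad \omega_0=\frac1{1-\kappa/2}\in(1,\alpha).$$
As in (2.2), $\eta$ stands for $(\lambda-1)/\omega$. If $|\lambda|\ge1$ and $0<\omega\le\Omega$, then $\eta\notin\Delta$. In that case $|\eta+\kappa|\ge\kappa$ and $|\eta+\kappa_0|\ge\kappa_0$.

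For a large integer $q$, let $\phi=2\pi/q$, $\zeta=e^{\mathrm i\phi}$ and $N=\lceil q^{3/2}\rceil$. For $\nu=0,\pm1$, define
$$\eta_\nu=(1-\kappa)\zeta^\nu-1,\qquad h_\nu=\Big(\frac\kappa{\eta-\eta_\nu}\Big)^{q^2},\qquad s=\frac\kappa{\eta+\kappa},$$
$$H_\nu(\lambda,\omega)=s^Nh_\nu\cdot\frac1N\sum_{j=0}^{N-1}(\lambda\zeta^{-\nu})^j .$$
The last factor of $H_1$ selects $\lambda\approx\zeta$. At such $\lambda$, the factor $h_1$ is large only for $\omega$ slightly above $1$.

**Lemma 4.3.** *For all sufficiently large $q$:*

(i) *$\eta_0,\eta_{\pm1}\in\Delta$, and the $H_\nu$ are bounded on $|\lambda|\ge1$, $1\le\omega\le\Omega$;*

(ii) *$|H_\nu|\le1$ for $|\lambda|\ge1$, $\alpha\le\omega\le\Omega$ and $\nu=0,\pm1$;*

(iii) *at $(\lambda,\omega)=(\zeta,\omega_0)$, we have $|H_1|>100$ and $|H_0|,|H_{-1}|\le1$.*

*Proof.* Put $t=1/\omega\in[1/\Omega,1]$. All estimates below are uniform in $t$ as $q\to\infty$. From
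$$|\eta_{\pm1}+t|^2=(t-\kappa)^2+(1-\kappa)(1-t)|\zeta-1|^2$$
we get $|\eta_\nu+t|\le t-\kappa+O(\phi^2)$. Taking $t=1/\Omega$ shows that $\eta_\nu\in\Delta$.

For $|\lambda|\ge1$ we have $|\eta+t|\ge t$, so $|\eta-\eta_\nu|\ge\kappa-O(\phi^2)$. Hence $|h_\nu|\le C$, with $C$ independent of $q$. On the circle $|\lambda|=1$,
$$|H_\nu|\le|h_\nu|\min\Big\{1,\frac2{N|\lambda-\zeta^\nu|}\Big\}.\tag{4.1}$$
Each $H_\nu$ is holomorphic on $|\lambda|\ge1$ and vanishes at infinity, so a bound on the circle extends to its exterior. This proves (i). It also gives $|H_0|\le1$, since $h_0=s^{q^2}$.

Now let $|\lambda|=1$. By (4.1), $|H_1|\le1$ unless $|\lambda-\zeta|\le2C/N=o(\phi)$. In that remaining case, the number
$$\zeta^{-1}(\eta-\eta_1)=(1-t)\zeta^{-1}+t\lambda\zeta^{-1}-(1-\kappa)$$
has real part $\kappa-\frac12(1-t)\phi^2+o(\phi^2)$ and imaginary part $-(1-t)\phi+o(\phi)$. Therefore
$$|\eta-\eta_1|^2=\kappa^2+(1-t)(1-t-\kappa)\phi^2+o(\phi^2).\tag{4.2}$$
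For $\omega\ge\alpha$ we have $1-t\ge1-1/\alpha>\kappa$, so (4.2) gives $|h_1|\le1$. Since $H_{-1}(\lambda,\omega)=\overline{H_1(\bar\lambda,\omega)}$, (ii) follows.

At $(\zeta,\omega_0)$ we have $1-t=\kappa/2$, and (4.2) yields
$$|h_1|=\big(1-\phi^2/4+o(\phi^2)\big)^{-q^2/2}\longrightarrow e^{\pi^2/2}>100 .$$
Also $|s|=1+O(\phi^2)$ and $N\phi^2\to0$, so $|s|^N\to1$. Thus $|H_1|>100$ for large $q$. Finally, $H_{-1}\to0$ there by (4.1), because $N\phi\to\infty$. □

Fix such a $q$. Let $Q$ be the cyclic permutation matrix of size $q$ with $Q\mathbf v_\nu=\zeta^\nu\mathbf v_\nu$, where $\mathbf v_\nu=(\zeta^{\nu a})_{a=1}^q$. Let $S$ be the lower shift matrix of size $q^2$, and put
$$X_0=Q\otimes\Big((1-\kappa)I+\frac\kappa8S\Big)-I,\qquad \mathbf c=\kappa\,8^{q^2-1}\,\mathbf e_1\otimes\mathbf e_{q^2}.$$
Then $X_0+I\ge0$ and $X_0\mathbf 1\le-\frac78\kappa\mathbf 1$. Solving a bidiagonal system and using $\zeta^{q^2}=1$ gives
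$$\mathbf c^\top(\eta I-X_0)^{-1}(\mathbf v_\nu\otimes\mathbf e_1)=h_\nu .\tag{4.3}$$
From now on, $X$, $\hat{\mathbf c}$ and $\boldsymbol\gamma$ are those given by Lemma 4.2 for these data, with $\Lambda=\{\eta_0,\eta_{\pm1}\}$ and $\varepsilon=\kappa/4$. All eigenvalues of $X$ lie in $\Delta$.

**Lemma 4.4.** *For a pair with convergence set $E$, write $Z=(0,\Omega]\setminus E$.*

(i) *There is a pair for which $Z$ is a single point of $(1,\alpha)$.*

(ii) *There are pairs for which $Z\subset(1,\alpha)$ is a nonempty finite union of closed intervals of positive length, with $\max Z/\min Z$ arbitrarily close to $1$.*

*Proof.* **Step 1: a family of pairs.** Let $\mathbf p=(p_0,\dots,p_4)$ belong to the open cube $\mathcal P=(0,\frac18)^5$, and let $w\in\mathbb C$ with $|w|\le\frac12$. The vectors
$$\mathbf u_j=(\mathbf v_0+w\zeta^{-j}\mathbf v_1+\bar w\zeta^j\mathbf v_{-1})\otimes\mathbf e_1,\qquad 0\le j<N,$$
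have entries in $[0,2]$.

The indices of our matrices are, in this order: one index $o$; chains numbered $j=0,\dots,N-1$, each with $N-1$ indices; and the indices of $X$. A *link* from $i'$ to $i$ means an entry in position $(i,i')$. The nonzero entries are as follows.

- $T$ has diagonal entry $1-\kappa$ at $o$ and at each chain index. Its last diagonal block is $I+X$.
- Each chain index receives a link $\kappa$ from its predecessor, where $o$ precedes the first index of every chain. In chain $j$, the first $j$ links belong to $L$ and the others to $T$.
- In $T$, the last index of chain $j$ sends the column $\mathbf u_j/N$ to the last block.
- In $T$, the index $o$ receives the row $\kappa p_0\hat{\mathbf c}^\top$ from the last block. For $k=1,\dots,4$, it also receives a link $\kappa p_k$ from the $k$th index of chain $0$.

Let $|\lambda|\ge1$ and $0<\omega\le\Omega$. Deleting row and column $o$ from $(\eta+1)I-T-\lambda L$ leaves a block triangular matrix with invertible diagonal blocks $\eta+\kappa$ and $\eta I-X$. Eliminating chain $j$ produces the factor $\lambda^js^{N-1}$. By (4.3) and Lemma 4.2(iii), the Schur complement at $o$ is $(\eta+\kappa)(1-\Phi_{\mathbf p})$, where
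$$\Phi_{\mathbf p}=p_0\big(H_0+wH_1+\bar wH_{-1}+H_*\big)+\sum_{k=1}^4p_ks^{k+1},\qquad H_*=\frac{s^N}{N(\eta+\kappa_0)}\sum_j\lambda^j\boldsymbol\gamma^\top\mathbf u_j .$$
Thus, by (2.2), for these $\lambda$ and $\omega$,
$$\lambda\text{ is an eigenvalue of }G_\omega\iff\Phi_{\mathbf p}(\lambda,\omega)=1.\tag{4.4}$$

The maximum principle gives $|H_*|\le2\varepsilon/\kappa_0<1$. By Lemma 4.3(ii), $|\Phi_{\mathbf p}|<\frac38+\frac48<1$ for $\omega\in[\alpha,\Omega]$.

In particular, at $\lambda=1$ the Schur complement of $J$ at $o$ is positive. The complementary submatrix is a nonsingular M-matrix. So all leading principal minors of $J$ are positive when $o$ is placed last, and $J$ is a nonsingular M-matrix. We therefore have a pair. Its set $Z$ is a compact subset of $(1,\alpha)$, by (4.4) and Lemma 2.3(i).

**Step 2: the choice of $w$.** Take $\mathbf p=\frac1{10}\mathbf 1$ and $(\lambda,\omega)=(\zeta,\omega_0)$. The equation $\Phi_{\mathbf p}=1$ becomes
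$$w=H_1^{-1}\Big(10-H_0-\bar wH_{-1}-H_*-\sum_{k=1}^4s^{k+1}\Big).$$
The right side is continuous in $w$. By Lemma 4.3(iii), its modulus is less than $17/100$ on $|w|\le\frac12$. Brouwer's theorem gives a solution $w$, which we now fix.

Write $Z(\mathbf p)$ for the set $Z$ of the resulting pair. Then $Z(\frac1{10}\mathbf 1)\ne\emptyset$. On the other hand, $Z(\mathbf p)=\emptyset$ for small $\mathbf p$, by Lemma 4.3(i) and (4.4).

**Step 3: proof of (i).** The set $\mathcal S=\{\mathbf p\in\mathcal P:Z(\mathbf p)=\emptyset\}$ is open, nonempty and different from $\mathcal P$. So it has a boundary point in $\mathcal P$. Choose $\mathbf p'\in\mathcal S$ closer to this point than to $\partial\mathcal P$, and let $\mathbf p''$ be a nearest point to $\mathbf p'$ outside $\mathcal S$. Then $\mathbf p''\in\mathcal P$, and the open Euclidean ball with centre $\mathbf p'$ and with $\mathbf p''$ on its boundary lies in $\mathcal S$. By continuity, $\rho(G_\omega)\le1$ at $\mathbf p''$ for all $\omega\le\Omega$.

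Let $\omega\in Z(\mathbf p'')$, and choose an eigenvalue $\lambda$ of $G_\omega$ with $|\lambda|=1$. Since $J$ is nonsingular, $\lambda\ne1$, and so
$$\omega=-2\operatorname{Re}(1/\eta).\tag{4.5}$$
Write $\Phi_{\mathbf p}(\lambda,\omega)=\mathbf p^\top\mathbf a$, where $\mathbf a=(a_0,s^2,s^3,s^4,s^5)^\top$. By (4.4), the real affine subspace $\{\mathbf p:\mathbf p^\top\mathbf a=1\}$ contains $\mathbf p''$ and misses the ball. It is therefore orthogonal to $\mathbf p''-\mathbf p'$. This means that
$$\mathbf p''-\mathbf p'=\operatorname{Re}(\xi\mathbf a)\quad\text{for some }\xi\in\mathbb C.$$

Suppose that $Z(\mathbf p'')$ has a second point, with corresponding data $\tilde s,\tilde\xi$. By (4.5), $\tilde s\notin\{s,\bar s\}$. But $\operatorname{Re}(\xi s^k)=\operatorname{Re}(\tilde\xi\tilde s^k)$ for $k=2,\dots,5$. This is a Vandermonde system with at most four distinct nonzero nodes. If $s$ is not real, it forces $\xi=0$. If $s$ is real, it forces $\operatorname{Re}\xi=0$, and in that case $\lambda$ and $\mathbf a$ are real. Both cases give $\mathbf p''=\mathbf p'$, a contradiction. Thus $Z(\mathbf p'')$ is a single point $\omega_1$.

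**Step 4: proof of (ii).** Consider the semialgebraic sets
$$\mathcal Z=\{(\mathbf p,\omega):\mathbf p\in\mathcal P,\ \omega\in Z(\mathbf p)\},\qquad \mathcal U=\{(\mathbf p,\omega)\in\mathcal P\times(1,\alpha):\rho(G_\omega)>1\}.$$
The set $\mathcal U$ is open, and $\mathcal Z$ is its closure in $\mathcal P\times\mathbb R$. To see this, suppose that $\Phi_{\mathbf p}(\lambda,\omega)=1$ with $|\lambda|=1$. Move $\lambda$ slightly outwards along its ray, and restore the equation by a small change of $p_1,p_2$. This is possible because $s^2,s^3$ span $\mathbb C$ over $\mathbb R$ when $\lambda$ is not real, while the equation is real and $s\ne0$ when $\lambda$ is real.

By cylindrical decomposition [2, Section 2.3], $\mathcal P$ splits into finitely many semialgebraic pieces with the following property. Over each piece there are finitely many strictly ordered continuous functions, and $\mathcal U$ is a union of some of their graphs and of the bands between them. The interiors of the pieces have dense union. Since $\mathcal U$ is open, its closure over such an interior is a union of closed bands. Hence, for $\mathbf p$ in a dense subset of $\mathcal P$, the set $Z(\mathbf p)$ is a finite union of closed intervals of positive length.

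The projection of $\mathcal U$ to $\mathcal P$ is open and has $\mathbf p''$ in its closure. So there are such points $\mathbf p$ arbitrarily near $\mathbf p''$ with $Z(\mathbf p)\neq\emptyset$. By compactness of $[1,\Omega]$ and continuity of the spectral radius, these sets $Z(\mathbf p)$ shrink to $\{\omega_1\}$ as $\mathbf p\to\mathbf p''$. □

## 5 Characterization of Convergence Sets

To pass from a pair to a tensor equation, we multiply $T\mathbf x$ by an extra unknown that equals $1$ at the solution. A single equation for this unknown would contribute the eigenvalue $1-\omega$ and force $\omega<2$. We therefore determine it by a larger system, built from the matrix $X$.

**Lemma 5.1.** *Let $m\ge3$. For every pair $(L,T)$, there is an equation (1.1) of order $m$ with exactly one positive solution. This solution is stable and has convergence set $E(L,T)$.*

*Proof.* Let $\Omega=\sup E(L,T)$. Take the matrix $X$ of Section 4 for this $\Omega$ and any $\alpha\in(1,\Omega)$. Put $\varrho=\rho(|X|)$, with entrywise absolute values. By Lemma 4.2(i), the leading block of $|X|$ has row sums at least $2-\kappa-\varepsilon$. Thus
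$$\varrho\ge2-\tfrac54\kappa>2(1-\kappa_0).$$
Also $\varrho>1$, since $2\kappa<1/\Omega+1-1/\alpha<1$. The off-diagonal row sums of $X$ are $-X_{ii}-\kappa_0<1-\kappa_0$.

Write $-X/\varrho=\operatorname{diag}(\sigma_i)-B$, where $B\ge0$ has zero diagonal. By the inequalities above, we can choose numbers $a_i$ with
$$(B\mathbf 1)_i<a_i<\min\{\sigma_i,\tfrac12\}.$$
Then $M=\operatorname{diag}(a_i)-B$ is a nonsingular M-matrix.

Now apply to $X$, $B$ and $M$ the diagonal similarity given by the Perron vector of the positive matrix $|X|$, keeping the notation. The numbers $\sigma_i,a_i$ do not change, $M$ remains a nonsingular M-matrix, and now $(B\mathbf 1)_i=1-\sigma_i$. By another positive diagonal similarity, we may assume that the given pair satisfies $J\mathbf 1>\mathbf 0$.

Choose $0<\tau<\frac12$ with $\tau\mathbf 1<J\mathbf 1$. For unknowns ordered as $(\mathbf x,\mathbf z)$, consider
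$$\begin{aligned}\tau x_i^2+(1-2\tau)x_i-(L\mathbf x)_i-z_1(T\mathbf x)_i&=(J\mathbf 1)_i-\tau,\\ a_iz_i^2+(1-2a_i)z_i-z_i(B\mathbf z)_i&=\sigma_i-a_i .\end{aligned}\tag{5.1}$$
The right side is positive, and $(\mathbf 1,\mathbf 1)$ is a solution. The linear part is triangular, with positive diagonal and non-positive off-diagonal entries, so it is an M-matrix. The quadratic part is positive at $(R\mathbf 1,M^{-1}\mathbf 1)$ for large $R$. By Proposition 1.1, (5.1) is an equation (1.1) of order $3$.

*Uniqueness.* Divide each equation of the second group by its $z_i$, and subtract the results for two positive solutions. We obtain $(M+\Gamma)(\mathbf z-\mathbf z')=\mathbf 0$ with $\Gamma$ nonnegative and diagonal. Hence $\mathbf z=\mathbf 1$.

The first group now reads $\tau x_i^2+(V\mathbf x)_i=b_i>0$, where $V$ has non-positive off-diagonal entries. Suppose that two positive solutions satisfy $t=\max_jx_j/x_j'>1$, with the maximum attained at $i$. Then
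$$b_i\ge\tau t^2(x_i')^2+t(V\mathbf x')_i>tb_i,$$
which is impossible. By symmetry, $\mathbf x=\mathbf x'$.

*The convergence set.* At the solution, $D=I$. The monomials in $z_1(T\mathbf x)_i$ and $z_i(B\mathbf z)_i$ each contain a variable whose index is at least the row index, so they belong to $\mathcal T_3$. The two matrices of Section 2 for (5.1) are therefore
$$\begin{pmatrix}L&0\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}T&*\\0&I+X/\varrho\end{pmatrix}.$$
The iteration matrix is block triangular, with diagonal blocks $G_\omega$ and $I+\omega X/\varrho$. The spectrum of $X$ lies in $\Delta$ and $\varrho>1$, so the second block has spectral radius less than $1$ for all $\omega\in(0,\Omega]$. Hence the convergence set is $E(L,T)$. The case $\omega=1$ also shows that the solution is stable.

*Higher orders.* For $m>3$, add $\delta\big(y^{m-1}-\frac{m-1}2y^2\big)$ to the left side of each row, where $y$ is the diagonal unknown of that row. Add its value at $y=1$ to the right side. The added term has derivative zero at $1$, so the linearization is unchanged.

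For small $\delta>0$, the right side stays positive and $\mathcal A_3$ stays a nonsingular $\mathcal M$-tensor. Moreover $\mathcal A_m=\delta\mathcal I$, and the intermediate tensors are zero. Both uniqueness arguments still apply, with $M$ replaced by $M-\frac{m-1}2\delta I$ and $\tau$ by $\tau-\frac{m-1}2\delta$. The new leading term only increases $\Gamma$ in the first argument and strengthens the strict inequality in the second. □

**Theorem 5.2.** *Let $m\ge3$ and $E\subset(0,\infty)$. The following conditions are equivalent.*

① *$E$ is the convergence set at a stable positive solution of an equation (1.1) of order $m$, in some dimension.*

② *$E$ is a bounded finite union of open intervals and contains $(0,1]$.*

*When they hold, the equation can be chosen to have exactly one positive solution.*

*Proof.* Lemma 2.3(i) shows that ① implies ②.

Assume ②, and put $\Omega=\sup E>1$. Then $E$ is obtained from $(0,\Omega)$ by deleting finitely many intervals $[a,b]$ with $1<a\le b<\Omega$. By Lemmas 2.3 and 5.1, it suffices to find, for each deleted interval, a pair whose convergence set omits exactly $[a,b]$ from $(0,\Omega]$.

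Apply Lemma 4.4 with $\alpha=a$. Dilating one of its pairs by $r\ge1$, as in Lemma 2.3(ii), gives a pair whose convergence set omits exactly $rZ$ from $(0,r\Omega]$. If $a=b$, we dilate the single point of Lemma 4.4(i) to $a$.

If $a<b$, take $Z$ from Lemma 4.4(ii) such that $z_-=\min Z$ and $z_+=\max Z$ satisfy $(z_+/z_-)^2\le b/a$. For $a/z_-\le r\le b/z_+$, we have $r>1$ and $rZ\subset[a,b]$.

Since $Z$ contains an interval of positive length starting at $z_-$, finitely many of these sets $rZ$ cover $[a,\,bz_-/z_+]$. Since it also contains one ending at $z_+$, finitely many cover $[az_+/z_-,\,b]$. These two intervals together cover $[a,b]$. The direct sum of the corresponding dilated pairs has the required property. □

**Note 5.3.** The dimension must grow with the length of $E$. At a stable solution $J^{-1}\ge0$, so $(J\mathbf x_*)_i>0$ for at least one $i$. For this $i$, the proof of Theorem 3.2 gives $J_{ii}>1/(m-1)$. Hence $\sigma>1/(n(m-1))$, and $E$ has length less than $8n(m-1)$.

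## 6 Conclusions

We have determined all convergence sets of the linearized SOR-like method at stable positive solutions, for each order $m\ge3$ and unrestricted dimension. Beyond boundedness, openness, finiteness of the number of components and convergence on $(0,1]$, there is no restriction. In particular, the range $(0,1]$ of [5] cannot be enlarged uniformly over all stable solutions, and failure at one parameter does not rule out convergence at a larger one. Under (1.3), which includes all homogeneous equations, Kahan's bound is replaced by a bound of order $m$ on the total length.

Two quantitative questions remain open. The best length bound under (1.3) lies between $2(m-1)+2\sqrt{m-1}$ and $8(m-1)$, and we have not determined it. The dimensions in our construction are also far larger than the lower bound of Note 5.3, and we do not know how small they can be made.
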